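\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\abs}[1]{|#1|}
\newcommand{\uu}{{\bf u}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\KK}{\mathcal{K}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{How short can the sketch in RCLUPPr be?\\
Lower and upper bounds after LU factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RCLUPPr preconditions CholeskyQR2 for a tall matrix $X\in\R^{m\times n}$ by computing $PX=LU$ with partial pivoting and then sketching $L$. Its existing analysis needs a sketch with at least $n$ rows. We determine how far this number can be reduced when the $n$ pivot rows of $L$ are kept. We consider all randomized, possibly adaptive methods that see the other rows only through $s$ linear combinations, with $m\ge 2n$, $2\le s\le n-2$, exact arithmetic and success probability $9/10$. For every pivot block, with singular values $\tau_1\le\dots\le\tau_n$, the best condition number that can be guaranteed for the preconditioned matrix is $\sqrt{m/(\tau_{s+1}\tau_{s+2})}$, up to a factor polynomial in $n$. For the worst pivot block it is $\sqrt{m/k}\,(k\ln^{O(1)}k)^{n/(2k)}$, where $k=s+2$. In particular, let $m=n^{\mu}$ and let the unit roundoff be $n^{-\beta}$, with fixed $\mu>1$ and $\beta>\mu+1$. Then meeting the standard sufficient condition for CholeskyQR2 takes $(1+o(1))\,n/\max\{1,\beta-2\mu\}$ sketch rows. A one-line change to RCLUPPr attains the worst-case upper bound. Under additional conditions on the computed LU factors and the precision, it keeps the orthogonality bound of RCLUPPr in floating-point arithmetic, while its residual bound grows in proportion to the bound on the condition number.
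\end{abstract}

\noindent\textbf{Keywords:} LU factorization, QR factorization, matrix sketching, preconditioning, lower bounds

\section{Introduction}

\subsection{Developments of preconditioned CholeskyQR}
CholeskyQR factors a tall matrix $W\in\R^{m\times n}$ through the Cholesky factor of $W^{\top}W$, and CholeskyQR2 performs this step twice. With unit roundoff $\uu$, the second algorithm is known to be accurate when
\begin{equation}\label{eq:crit}
\kappa_2(W)\le\kappa_{\uu}:=\frac{1}{8\sqrt{mn\uu+n(n+1)\uu}},
\end{equation}
see \cite{Yamamoto}. An ill-conditioned input $X$ is therefore first transformed into a matrix $W$ satisfying \eqref{eq:crit}. The preconditioner may come from a shifted Cholesky factorization \cite{Shifted}, from LU factorization with partial pivoting (LUPP) \cite{Terao,LiuFasi}, or from a random sketch \cite{Balabanov,Higgins,Garrison}. The cited analyses of sketching use an embedding of the whole column space, which needs at least $n$ rows.

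\subsection{RCLUPPr and the size of its sketch}
RCLUPPr was introduced by Fan, Guan and Qiao \cite{RCLUPP} and analyzed by Guan, Zou, Wei, Chen, You and Fan \cite{Source}. It takes LUPP first and applies the sketch to the $L$-factor, see Algorithm~\ref{alg:one}. With a Gaussian sketch of $s$ rows, step 2 costs $\mathcal O(smn)$ operations. The analysis in \cite{Source} assumes a subspace embedding, and the experiments in \cite[Section~5.2]{Source} indicate that $s$ can be lowered to $n$.

\begin{algorithm}
\caption{$[Q,R]=\mbox{RCLUPPr}(X)$ for $X\in\R^{m\times n}$}
\label{alg:one}
\begin{algorithmic}[1]
\STATE $LU=PX$ \hfill (LUPP)
\STATE $L_s=\Omega L$ \hfill (sketching)
\STATE $HY_0=L_s$ \hfill (thin Householder QR)
\STATE $Y_1=Y_0U$
\STATE $W=XY_1^{-1}$
\STATE $QZ=W$ \hfill (CholeskyQR2)
\STATE $R=ZY_1$
\end{algorithmic}
\end{algorithm}

For $s<n$ the matrix $\Omega L$ is rank deficient, so $s=n$ appears to be the limit. The order of the steps in RCLUPPr removes this obstacle. Write
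\[
L=\begin{bmatrix}L_1\\L_2\end{bmatrix},\qquad L_1\in\R^{n\times n}.
\]
The \emph{pivot block} $L_1$ is unit lower triangular, hence nonsingular, and it is available before the sketch is taken. We can keep it and sketch only $L_2$, as in Algorithm~\ref{alg:two}. The question is then how many rows are needed to obtain a given $\kappa_2(W)$, either with this algorithm or with any other way of choosing and using the sketch.

\begin{algorithm}
\caption{RCLUPPr with retained pivot rows}
\label{alg:two}
\begin{algorithmic}[1]
\STATE Draw $\Omega=G/(4\sqrt n)$, where $G\in\R^{s\times(m-n)}$ is standard Gaussian.
\STATE Run Algorithm~\ref{alg:one} with step 2 replaced by $L_s=\begin{bmatrix}L_1\\ \Omega L_2\end{bmatrix}$.
\end{algorithmic}
\end{algorithm}

\subsection{Innovative points}
We answer this question for methods that know $L_1$ and see $L_2$ only through $s$ linear combinations of its rows. We assume $m\ge2n$ and ask for success probability $9/10$. The first three results concern exact arithmetic, and the first two assume $2\le s\le n-2$.

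\begin{enumerate}
\item For every pivot block, the optimal condition number is $\sqrt m$ divided by the geometric mean of the $(s+1)$-st and $(s+2)$-nd smallest singular values of $L_1$, up to a factor polynomial in $n$ (Theorem~\ref{thm:instance}). The lower bound allows adaptive sketches and unlimited computation.
\item For the worst pivot block, we obtain lower and upper bounds of the form $\sqrt{m/k}\,(k\ln^{O(1)}k)^{n/(2k)}$ with $k=s+2$ (Theorem~\ref{thm:worst}). Algorithm~\ref{alg:two} attains the upper bound. On the hard inputs, no method can reliably improve on $\kappa_2(X)$ by more than a constant factor.
\item These bounds give the least sketch size with its exact leading constant, both for polynomial parameters and in a superpolynomial range (Corollary~\ref{cor:size}). For example, if $m=n^\mu$ and $\uu=n^{-\beta}$ with fixed $\mu>1$ and $\beta>2\mu+1$, then \eqref{eq:crit} can be guaranteed with
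\[
s=(1+o(1))\,\frac{n\ln n}{\ln\bigl(1/(m^2\uu)\bigr)}
\]
rows, and not with asymptotically fewer.
\item We give a rounding error analysis of Algorithm~\ref{alg:two}, under conditions on the computed LU factors and the precision (Theorem~\ref{thm:fp}).
\end{enumerate}

We are not aware of an earlier lower bound on the sketch size that applies when the pivot block is known. Several ingredients do have precedents. Preconditioning by the pivot rows alone is classical, see \cite{BjorckYuan}. Sketching one term of a Gram matrix while keeping the other is the principle of randomized Nystr\"om preconditioning \cite{Nystrom}, and Lemma~\ref{lem:range} is a form of the range finder argument of \cite{HMT}. The use of rotational invariance against adaptive queries comes from matrix--vector query complexity \cite{Sun,Braverman}.

The smallest singular value of $L_1$ can be exponentially small. Its worst case is treated in \cite{BarlowZha}, and \cite{ShahUrschel} contains recent results on the related growth factor. Our problem requires the other singular values as well. The weights in Lemma~\ref{lem:few} are those used in \cite{BBBP} to bound the zeros of power series with bounded coefficients. The construction in Lemma~\ref{lem:many} uses the geometric mean decomposition \cite{GMD}.

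\subsection{Outline and notation}
Section~\ref{sec:lemmas} collects known results. Section~\ref{sec:theory} states and proves the theorems. Section~\ref{sec:disc} compares them with \cite{Source} and describes their scope, and Section~\ref{sec:concl} concludes.

We write $\norm{\cdot}$ for the Euclidean and spectral norms and $\norm{\cdot}_F$ for the Frobenius norm. The $i$-th largest singular value of $A$ is $\sigma_i(A)$. For square $A$, the $i$-th smallest is $\tau_i(A)$, and we abbreviate $\tau_i=\tau_i(L_1)$. A matrix is \emph{admissible} if its entries lie in $[-1,1]$, and $\mathcal L_n$ is the set of admissible unit lower triangular matrices of order $n$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Computed quantities carry a hat.

\section{Some lemmas}\label{sec:lemmas}

\subsection{Singular values and rounding error analysis}

\begin{lemma}[{\cite[Theorem 3.3.16]{HJ}}]\label{lem:weyl}
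We have $\sigma_{i+j-1}(AB)\le\sigma_i(A)\sigma_j(B)$.
\end{lemma}

\begin{lemma}[Geometric mean decomposition \cite{GMD}]\label{lem:gmd}
Any $q$ positive numbers with product one are the singular values of a real unit lower triangular matrix of order $q$.
\end{lemma}
\begin{proof}
If $A$ is real and $\abs{\det A}=1$, then by continuity some unit vector $v$ has $\norm{Av}=1$. In orthonormal bases starting with $v$ and $Av$, the first column of $A$ is $e_1$ and the trailing block has determinant $\pm1$. By induction, $A$ is orthogonally equivalent to a unit upper triangular matrix. Apply this to a diagonal matrix and transpose.
\end{proof}

The next two lemmas are used only for Theorem~\ref{thm:fp}. We assume rounding to nearest without underflow or overflow.

\begin{lemma}[{\cite[Section 3.5, Theorems 8.5, 9.3 and 19.4]{Higham}}]\label{lem:round}
Let $\ell\ge n$ and $\ell\uu\le c$. A matrix product with inner dimension at most $\ell$, LUPP of a matrix with $n$ columns, and the solution of $WY=X$ by substitution with triangular $Y\in\R^{n\times n}$ satisfy
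\begin{gather*}
\norm{\mathrm{fl}(AB)-AB}_F\le C\ell\uu\norm{A}_F\norm{B}_F,\\
\norm{\hat L\hat U-PX}_F\le Cn\uu\norm{\hat L}_F\norm{\hat U}_F,\qquad
\norm{\hat WY-X}_F\le Cn\uu\norm{\hat W}_F\norm{Y}_F.
\end{gather*}
If $\ell n\uu\le c$, the triangular factor $\hat Y$ computed by Householder QR of $A\in\R^{\ell\times n}$ satisfies $\norm{H\hat Y-A}_F\le C\ell n\uu\norm{A}_F$ for some $H$ with orthonormal columns.
\end{lemma}

\begin{lemma}[\cite{Yamamoto}]\label{lem:cqr2}
If $W$ satisfies \eqref{eq:crit}, CholeskyQR2 returns $\hat Q$ and $\hat Z$ with
\[
\norm{\hat Q^{\top}\hat Q-I_n}_F\le6(mn\uu+n(n+1)\uu),\qquad
\norm{\hat Q\hat Z-W}_F\le5n^{5/2}\uu\norm{W}.
\]
\end{lemma}

\subsection{Matrix sketching}

\begin{lemma}[{\cite[Theorem II.13]{DS}, \cite[Proposition A.3]{HMT}}]\label{lem:gauss}
Let $G\in\R^{s\times j}$ be standard Gaussian and let $t>0$. Then
\[
\PP\bigl(\norm{G}>\sqrt s+\sqrt j+t\bigr)\le\ee^{-t^2/2}.
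\]
If $2\le j\le s$ and $d=s-j+1$, then also
\[
\PP\bigl(\sigma_j(G)<\sqrt s-\sqrt j-t\bigr)\le\ee^{-t^2/2},\qquad
\PP\Bigl(\sigma_j(G)<\frac{td}{\ee\sqrt s}\Bigr)\le t^{d}.
\]
\end{lemma}

\begin{lemma}[{\cite[Lemma 2.2]{Ball}}]\label{lem:sphere}
If $x$ is uniform on the unit sphere of $\R^b$ and $\norm{y}\le1$, then $\PP(\abs{x^{\top}y}>t)\le2\ee^{-bt^2/2}$ for $t>0$.
\end{lemma}

\section{Theoretical results on the sketch size}\label{sec:theory}
In exact arithmetic, steps 1, 4 and 5 of RCLUPPr give
\[
W=P^{\top}LY_0^{-1},\qquad \kappa_2(W)=\kappa_2(LY_0^{-1}).
\]
Partial pivoting ensures that $L_1\in\mathcal L_n$ and that $L_2$ is admissible. Conversely, every such pair occurs. For the input $X=L$, LUPP with ties resolved in favor of the first row returns $L$ with $P=I_m$ and $U=I_n$. Our lower bounds use these inputs, for which $P$ and $U$ carry no information.

\subsection{Settings and main theorems}

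\begin{definition}\label{def:method}
A \emph{method with $s$ sketch rows} receives $L_1$, chooses vectors $\omega_1,\dots,\omega_s\in\R^{m-n}$ in turn, and receives the answers $\omega_i^{\top}L_2$. It then returns a nonsingular $Y_0\in\R^{n\times n}$. Each choice, and the output, may be any measurable function of $L_1$, the answers received so far and a random seed.

Let $\KK_s(L_1)$ be the infimum of the numbers $\kappa$ for which some such method satisfies
\[
\PP\bigl(\kappa_2(LY_0^{-1})\le\kappa\bigr)\ge\tfrac9{10}
\quad\text{for every admissible }L_2\in\R^{(m-n)\times n}.
\]
Finally, let $\KK(m,n,s)=\sup_{L_1\in\mathcal L_n}\KK_s(L_1)$.
\end{definition}

Replacing $Y_0$ by its triangular QR factor does not change $\kappa_2(LY_0^{-1})$, so we need not require $Y_0$ to be triangular. The definition includes Algorithm~\ref{alg:one} with any sketch drawn independently of $L_2$, and it includes Algorithm~\ref{alg:two}. In the four theorems below we assume
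\begin{equation}\label{eq:setting}
m\ge2n,\qquad 2\le s\le n-2.
\end{equation}

\begin{theorem}[Optimal conditioning for a given pivot block]\label{thm:instance}
With \eqref{eq:setting}, every $L_1\in\mathcal L_n$ satisfies
\begin{equation}\label{eq:instance}
\frac{1}{30\sqrt{\ln(50n^2)}}\sqrt{\frac{m}{\tau_{s+1}\tau_{s+2}}}
\;\le\;\KK_s(L_1)\;\le\;
Cn^{5/2}\sqrt{\frac{m}{\tau_{s+1}\tau_{s+2}}}.
\end{equation}
More precisely, for every method there is an admissible $L_2$ on which $\kappa_2(W)$ is at least the left-hand side with probability at least $1/5$.
\end{theorem}

The upper bound in \eqref{eq:instance} is attained by appending to $L_s$ one row computed from $L_1$ and the sketch. Without that row we have the following bound.

\begin{theorem}[Conditioning of Algorithm~\ref{alg:two}]\label{thm:plain}
With \eqref{eq:setting}, let $L_1\in\mathcal L_n$, let $L_2$ be admissible, and let $d$ be an integer with $1\le d\le s/2$. Put
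\begin{equation}\label{eq:K}
K=880\Bigl(\frac nd\Bigr)^{3/2}\frac{\sqrt m}{\tau_{s+3-2d}}.
\end{equation}
With probability at least $9/10$, the exact matrix $L_s$ of Algorithm~\ref{alg:two} satisfies
\begin{equation}\label{eq:embed}
K^{-1}\norm{Lv}\le\norm{L_sv}\le\norm{Lv}\quad\text{for all }v\in\R^n,
\end{equation}
and hence $\kappa_2(W)\le K$.
\end{theorem}

\begin{theorem}[Optimal conditioning in the worst case]\label{thm:worst}
With \eqref{eq:setting} and $k=s+2$,
\begin{equation}\label{eq:worst}
\sqrt{\frac mk}\,\Bigl(\frac{ck}{\ln^3k}\Bigr)^{n/(2k)}
\;\le\;\KK(m,n,s)\;\le\;
\sqrt{\frac mk}\,\bigl(Ck\ln^3k\bigr)^{n/(2k)}.
\end{equation}
Algorithm~\ref{alg:two} attains the upper bound. For every method there is an input $X=L$ on which, with probability at least $1/5$, $\kappa_2(W)$ is at least the lower bound and at least $c\,\kappa_2(X)$.
\end{theorem}

\begin{corollary}[The least sketch size]\label{cor:size}
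Let $s_*(\kappa)$ be the least $s$ with $\KK(m,n,s)\le\kappa$, and let $n\to\infty$ with $m\ge2n$.
\begin{enumerate}
\item[(i)] If $m=n^{\mu+o(1)}$ and $\kappa=n^{A+o(1)}$ with fixed $\mu\ge1$ and $A>0$, then
\[
\frac{s_*(\kappa)}{n}\to\frac{1}{\max\{1,\,2A-\mu+1\}}.
\]
In particular, if $\uu=n^{-\beta+o(1)}$ with fixed $\beta>\mu+1$, then $s_*(\kappa_{\uu})/n\to1/\max\{1,\beta-2\mu\}$.
\item[(ii)] If $\ln\kappa/\ln m\to\infty$ and $\ln\kappa=o(n)$, then
\[
s_*(\kappa)=(1+o(1))\,\frac{n}{2\ln\kappa}\,\ln\frac{n}{2\ln\kappa}.
\]
\end{enumerate}
\end{corollary}

The computed factor $\hat L$ is also admissible and independent of $\Omega$. Theorem~\ref{thm:plain} therefore applies to it and supplies the first hypothesis of the next theorem with probability at least $9/10$.

\begin{theorem}[Rounding error analysis of Algorithm~\ref{alg:two}]\label{thm:fp}
With \eqref{eq:setting}, run Algorithm~\ref{alg:two} with unit roundoff $\uu$. Suppose that $\hat L$ and its exact sketch satisfy \eqref{eq:embed}, that $2K\le\kappa_{\uu}$, and that
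\begin{equation}\label{eq:delta}
\delta:=K\uu\Bigl[\bigl(m\sqrt n\norm{\Omega}_F+n^{5/2}\bigr)\kappa_2(\hat L)+n^2\kappa_2(\hat L)\kappa_2(\hat U)\Bigr]\le c
\end{equation}
for a sufficiently small absolute constant $c$. Then $\kappa_2(\hat W)\le2K$ and
\[
\norm{\hat Q^{\top}\hat Q-I_n}_F\le6(mn\uu+n(n+1)\uu),\qquad
\norm{\hat Q\hat R-X}_F\le CKn^{5/2}\uu\norm{X}.
\]
\end{theorem}

\subsection{Some lemmas on the pivot block and the sketch}
We first bound how small $\tau_k$ can be, and then construct a pivot block that nearly attains the bound.

\begin{lemma}[Estimation of $\tau_k$]\label{lem:few}
For $L_1\in\mathcal L_n$ and $1\le k<n$,
\[
\frac1{\tau_k}\le\sqrt{\frac{\ee}{k+1}}\,\bigl(\ee(k+1)\bigr)^{n/(2k)}.
\]
\end{lemma}
\begin{proof}
Let $x=k/(k+1)$, $D=\operatorname{diag}(x^{i/2})_{i=1}^n$ and $A=DL_1D^{-1}$. Then $A$ is unit lower triangular and $\abs{a_{ij}}\le x^{(i-j)/2}$. Each row has squared norm at most $1/(1-x)=k+1$. By the arithmetic--geometric mean inequality,
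\[
\prod_{i>k}\tau_i(A)\le\Bigl(\frac{n(k+1)}{n-k}\Bigr)^{(n-k)/2}\le\ee^{k/2}(k+1)^{(n-k)/2}.
\]
Since $\det A=1$, the left-hand side is at least $\tau_k(A)^{-k}$. It remains to use $\tau_k(L_1)\ge\tau_k(A)/\kappa_2(D)$ and $\kappa_2(D)=(1+1/k)^{(n-1)/2}\le\ee^{n/(2k)}$.
\end{proof}

\begin{lemma}[A pivot block with $k$ small singular values]\label{lem:many}
For $3\le k\le n$ there is $L_1\in\mathcal L_n$ with
\[
\frac1{\tau_k}\ge\frac1{\sqrt k}\Bigl(\frac{ck}{\ln^2k}\Bigr)^{n/(2k)},\qquad
\tau_k\le4\tau_1,\qquad \norm{L_1}\le2\sqrt{\frac{k}{\ln k}}.
\]
\end{lemma}
\begin{proof}
If $k$ is below an absolute constant, $L_1=I_n$ suffices for small enough $c$. So let $k$ be large, and put
\[
b=\Bigl\lfloor\frac{k}{\ln k}\Bigr\rfloor,\qquad g=\sqrt{\frac{b}{2\ln(16k^2)}}.
\]
Then $g\ge2$ and $ck/\ln^2k\le g^2\le k/\ln k$. Write $n=n_0+jk$ with $k\le n_0<2k$ and an integer $j\ge0$.

\emph{Step 1: a block of order $n_0$.} Let $q=\lfloor n_0/b\rfloor$ and $r=\lceil k/b\rceil$. Then
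\begin{equation}\label{eq:ratio}
\frac qr\ge\frac{n_0-b}{k+b}\ge\frac{n_0}{k}-\frac{3}{\ln k}.
\end{equation}
If $q\le r$, take $L_0=I_{n_0}$. Otherwise, Lemma~\ref{lem:gmd} gives a unit lower triangular $T$ of order $q$ with $q-r$ singular values $g$ and $r$ singular values $g^{1-q/r}$. Its entries satisfy $\abs{t_{il}}\le g$.

Take independent Haar orthogonal matrices $O_1,\dots,O_q$ of order $b$, and form the matrix with blocks $t_{il}O_iO_l^{\top}$. It is unit lower triangular and orthogonally similar to $T\otimes I_b$. For $i\ne l$, Lemma~\ref{lem:sphere} shows that a given entry of $O_iO_l^{\top}$ exceeds $1/g$ in modulus with probability at most $1/(8k^2)$. There are fewer than $4k^2$ entries, so some choice of the $O_i$ makes the matrix admissible. Pad it with an identity block to obtain $L_0\in\mathcal L_{n_0}$.

In both cases $\norm{L_0}\le g$. Since $rb\ge k$, we also have $\tau_1(L_0)=\tau_k(L_0)$. Denote this value by $1/\gamma$. Then $\gamma\ge1$, and \eqref{eq:ratio} together with $g\le\sqrt k$ gives
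\begin{equation}\label{eq:gamma}
\gamma\ge g^{q/r-1}\ge\ee^{-3/2}g^{n_0/k-1}.
\end{equation}

\emph{Step 2: $j$ further blocks of order $k$.} Let the columns of $V_0\in\R^{n_0\times k}$ be orthonormal right singular vectors of $L_0$ for the singular value $1/\gamma$. The same union bound, now over fewer than $3k^2$ entries, gives an orthogonal $O\in\R^{k\times k}$ for which $gOV_0^{\top}$ and $gO$ are admissible. Set
\[
L_1=\begin{bmatrix}
L_0\\
-gOV_0^{\top}&I_k\\
&-gO&I_k\\
&&\ddots&\ddots
\end{bmatrix}\in\mathcal L_n,
\]
with $j$ diagonal blocks $I_k$. Its block diagonal and its block subdiagonal each have norm at most $g$, so $\norm{L_1}\le2g$.

For $v_0\in\operatorname{range}(V_0)$, let $v_i=g^iO^iV_0^{\top}v_0$ for $1\le i\le j$, and let $v=(v_0,\dots,v_j)$. Then $\norm{L_1v}=\norm{v_0}/\gamma$ and $\norm{v}\ge g^j\norm{v_0}$. These vectors form a space of dimension $k$. With \eqref{eq:gamma} we obtain
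\[
\frac1{\tau_k}\ge\gamma g^j\ge\ee^{-3/2}g^{n/k-1},
\]
which gives the first claim because $g\le\sqrt k$ and $n\ge k$.

Finally, let $v=(v_0,\dots,v_j)$ be any vector with $\norm{L_1v}=1$. Then $\norm{v_0}\le\gamma$ and $\norm{v_i}\le g\norm{v_{i-1}}+1$. As $g\ge2$, it follows that $\norm{v_i}\le2\gamma g^i$ and $\norm{v}\le4\gamma g^j$. Hence $1/\tau_1\le4\gamma g^j\le4/\tau_k$.
\end{proof}

The next two lemmas describe what a short sketch preserves.

\begin{lemma}[Estimation of $\norm{\Omega y}$]\label{lem:event}
Assume \eqref{eq:setting}, let $\Omega$ be as in Algorithm~\ref{alg:two}, and let $1\le d\le s/2$. Fix $L_2$ and a subspace $\mathcal S\subset\R^{m-n}$ of dimension at most $s+1-d$. Put $\alpha=d/(220n)$. With probability at least $9/10$,
\begin{equation}\label{eq:event}
\norm{\Omega y}\le\norm{y}\ \text{ for }y\in\operatorname{range}(L_2),\qquad
\norm{\Omega y}\ge\alpha\norm{y}\ \text{ for }y\in\mathcal S.
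\end{equation}
\end{lemma}
\begin{proof}
In an orthonormal basis of a fixed subspace, the restriction of $G$ is standard Gaussian. By Lemma~\ref{lem:gauss} with $t=2\sqrt n$, the first inequality fails with probability at most $\ee^{-2n}<1/20$. For the second, enlarge $\mathcal S$ to dimension $s+1-d\ge2$ and use the last bound of Lemma~\ref{lem:gauss} with $t=1/20$. The failure probability is at most $1/20$, because $d/(80\ee\sqrt{sn})\ge\alpha$.
\end{proof}

\begin{lemma}[Estimation of $\norm{Fx}$]\label{lem:range}
Let $\operatorname{range}(F)\subset\operatorname{range}(L_2)$, and let $F_0$ be the truncation of the singular value decomposition of $F$ to $j$ terms. If \eqref{eq:event} holds with $\mathcal S=\operatorname{range}(F_0)$, then for all $x$,
\[
\norm{Fx}\le\alpha^{-1}\bigl(\norm{\Omega Fx}+2\sigma_{j+1}(F)\norm{x}\bigr).
\]
\end{lemma}
\begin{proof}
Let $E=F-F_0$, so that $\norm{E}=\sigma_{j+1}(F)$ and $\operatorname{range}(E)\subset\operatorname{range}(L_2)$. Then $\alpha\norm{F_0x}\le\norm{\Omega F_0x}\le\norm{\Omega Fx}+\norm{Ex}$. The claim follows from $\norm{Fx}\le\norm{F_0x}+\norm{Ex}$ and $\alpha\le1$.
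\end{proof}

\subsection{Proof of Theorem~\ref{thm:instance}}

\subsubsection{Lower bound}\label{sec:lower}
We let $L_2$ be large on the $s+2$ weakest directions of $L_1$, except for one hidden direction on which it vanishes. The sketch confines that direction only to a plane. We then compare two distributions of the hidden direction. They produce similar planes but require incompatible preconditioners.

\emph{Step 1: the inputs.} Let $k=s+2$, and let the columns of $V\in\R^{n\times k}$ be orthonormal right singular vectors of $L_1$ for $\tau_1,\dots,\tau_k$. For a unit vector $y\in\R^k$,
\begin{equation}\label{eq:weak}
\norm{L_1Vy}\le\tau_{s+2},\qquad\text{and}\qquad\norm{L_1Vy}\le\tau_{s+1}\ \text{ if }y\perp e_k.
\end{equation}
Draw a unit vector $\nu\in\R^k$ in one of two ways:
\begin{itemize}
\item[(A)] uniformly from the unit sphere of $\R^k$;
\item[(B)] uniformly from the unit sphere of $e_k^{\perp}$.
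\end{itemize}
Given $\nu$, let the rows of $\Gamma\in\R^{(s+1)\times k}$ be a uniformly random orthonormal basis of $\nu^{\perp}$. Put
\[
h=\sqrt{\frac{s+1}{2\ln(50n^2)}},\qquad r=\Bigl\lfloor\frac{m-n}{s+1}\Bigr\rfloor,\qquad\theta=h\sqrt r.
\]
Let $L_2$ consist of $r$ copies of $h\Gamma V^{\top}$, followed by zero rows. By \eqref{eq:setting}, $r(s+1)\ge(m-n)/2\ge m/4$. Therefore
\begin{equation}\label{eq:theta}
\theta^2\ge\frac{m}{8\ln(50n^2)},\qquad L_2^{\top}L_2=\theta^2\,V(I_k-\nu\nu^{\top})V^{\top}.
\end{equation}
The rows of $V$ have norm at most one. By Lemma~\ref{lem:sphere}, applied in $\nu^\perp$, a given entry of $h\Gamma V^{\top}$ exceeds one in modulus with probability at most $1/(25n^2)$. Thus $L_2$ is admissible with probability at least $24/25$ in both cases. For the moment we run the method on all these inputs, defining it arbitrarily on answers that no admissible input produces.

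\emph{Step 2: what the method learns.} Every answer has the form $h\,a^{\top}\Gamma V^{\top}$, where $a\in\R^{s+1}$ is determined by the query. By Gram--Schmidt, we may assume that the method chooses orthonormal $a_1,\dots,a_s$ and receives $f_i=\Gamma^{\top}a_i$. The original answers can be recovered from these, and a redundant query can be replaced by a new one.

Condition on $\nu$, the seed and $f_1,\dots,f_i$. The restriction of $\Gamma^{\top}$ to $\{a_1,\dots,a_i\}^{\perp}$ is then a uniformly random isometry onto $\{\nu,f_1,\dots,f_i\}^{\perp}$. Hence $f_{i+1}$ is uniform on the unit sphere of the latter space, whichever $a_{i+1}$ is chosen. So, given $\nu$, the answers form a uniformly random orthonormal $s$-frame in $\nu^{\perp}$, independent of the seed.

Let $\Pi=\{f_1,\dots,f_s\}^{\perp}\subset\R^k$. Then $\Pi=\operatorname{span}(\nu,\eta)$, where $\eta$ is uniform on the unit sphere of $\nu^{\perp}$. Given $\nu$ and $\Pi$, the answers are a uniformly random orthonormal basis of $\Pi^{\perp}$. Consequently, the conditional law of $Y_0$ given $(\nu,\Pi)$ depends only on $\Pi$, and it is the same in cases (A) and (B).

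\emph{Step 3: the two laws of $\Pi$ overlap.} Let $\rho$ be the length of the projection of $e_k$ onto $\Pi$. In case (A), $\Pi$ is a uniformly random plane, so $\rho^2$ has the distribution $\operatorname{Beta}(1,s/2)$. In case (B), $e_k\in\nu^\perp$ and $\rho=\abs{\eta^{\top}e_k}$, so $\rho^2$ has the distribution $\operatorname{Beta}(1/2,s/2)$. The ratio of these two densities is proportional to $\rho$.

Both laws of $\Pi$ are invariant under the orthogonal maps fixing $e_k$, and these maps act transitively on the planes with a given $\rho$. The conditional laws of $\Pi$ given $\rho$ therefore coincide. By Step 2, the law of $(\Pi,Y_0)$ in case (A) has density $\rho/\EE_B\rho$ with respect to its law in case (B).

In case (B), $\rho$ is distributed as $\abs{\xi_1}/\norm{\xi}$ for a standard Gaussian $\xi\in\R^{s+1}$. Hence
\[
\EE_B\rho^2=\frac1{s+1},\qquad
\EE_B\rho=\frac{\EE\abs{\xi_1}}{\EE\norm{\xi}}\ge\sqrt{\frac{2}{\pi(s+1)}}.
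\]
Since $\min\{1,x\}\ge x-x^2/4$, every event $\mathcal E$ determined by $(\Pi,Y_0)$ satisfies
\begin{equation}\label{eq:overlap}
\PP_B(\mathcal E)+\PP_A(\mathcal E^{c})\ge\EE_B\min\Bigl\{1,\frac{\rho}{\EE_B\rho}\Bigr\}\ge1-\frac{\pi}{8}>\frac35.
\end{equation}

\emph{Step 4: no output suits both cases.} For nonzero $v$ and $v'$,
\begin{equation}\label{eq:test}
\kappa_2(W)\ge\frac{\norm{Lv'}}{\norm{Y_0v'}}\cdot\frac{\norm{Y_0v}}{\norm{Lv}}.
\end{equation}
Almost surely $\Pi\cap e_k^{\perp}$ is a line. Let $z$ be a unit vector on it, complete it to an orthonormal basis $z,z'$ of $\Pi$, and put
\[
\varphi=\frac{\norm{Y_0Vz}}{\norm{Y_0Vz'}}.
\]
This number is determined by $(\Pi,Y_0)$.

In case (B), $\nu=\pm z$. By \eqref{eq:weak} and \eqref{eq:theta}, $\norm{LVz}\le\tau_{s+1}$ and $\norm{LVz'}\ge\theta$. Taking $v=Vz$ and $v'=Vz'$ in \eqref{eq:test} gives
\begin{equation}\label{eq:caseB}
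\kappa_2(W)\ge\frac{\theta\varphi}{\tau_{s+1}}.
\end{equation}

In case (A), given $(\Pi,Y_0)$, the vector $\nu$ is uniform on the unit circle of $\Pi$. Let $y\in\Pi$ be a leading right singular vector of the restriction of $Y_0V$ to $\Pi$. Then
\[
\norm{Y_0V\nu}\ge\abs{\nu^{\top}y}\,\norm{Y_0Vz'},\qquad
\norm{LVz}\ge\theta\abs{\nu^{\top}z'},\qquad
\norm{LV\nu}\le\tau_{s+2}.
\]
Each of $\abs{\nu^{\top}y}$ and $\abs{\nu^{\top}z'}$ is below $1/10$ with conditional probability $(2/\pi)\arcsin(1/10)\le1/10$. Take $v=V\nu$ and $v'=Vz$ in \eqref{eq:test}. With conditional probability at least $4/5$,
\begin{equation}\label{eq:caseA}
\kappa_2(W)\ge\frac{\theta}{100\,\varphi\,\tau_{s+2}}.
\end{equation}

Now define
\begin{equation}\label{eq:kappa0}
\mathcal E=\Bigl\{\varphi\ge\tfrac1{10}\sqrt{\tau_{s+1}/\tau_{s+2}}\Bigr\},\qquad
\kappa_0=\frac{\theta}{10\sqrt{\tau_{s+1}\tau_{s+2}}}.
\end{equation}
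The right-hand side of \eqref{eq:caseB} is at least $\kappa_0$ on $\mathcal E$, and that of \eqref{eq:caseA} is at least $\kappa_0$ on $\mathcal E^c$. Choose (A) or (B) with equal probabilities. By \eqref{eq:overlap} and Step 1,
\[
\PP\bigl(L_2\text{ is admissible and }\kappa_2(W)\ge\kappa_0\bigr)\ge\frac12\cdot\frac45\cdot\frac35-\frac1{25}=\frac15.
\]
Hence some fixed admissible $L_2$ gives $\kappa_2(W)\ge\kappa_0$ with probability at least $1/5$ over the seed. By \eqref{eq:theta} and $10\sqrt8<30$, the lower bound in \eqref{eq:instance} follows.

\subsubsection{Upper bound}
Now let $V\in\R^{n\times n}$ contain all the right singular vectors of $L_1$, ordered as in $\Sigma=\operatorname{diag}(\tau_1,\dots,\tau_n)$. Write
\[
x=\Sigma V^{\top}v=\begin{bmatrix}x_1\\x_2\end{bmatrix},\qquad F=L_2V\Sigma^{-1}=[F_1,\ F_2],
\]
where $x_1\in\R^{s+1}$ and $F_1$ has $s+1$ columns. Then $\norm{Lv}^2=\norm{x}^2+\norm{Fx}^2$. Put
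\[
a=\frac{\sqrt{mn}}{\tau_{s+1}},\qquad b=\frac{\sqrt{mn}}{\tau_{s+2}},\qquad t=\sqrt{\frac ab},\qquad w=\sigma_{s+1}(F_1).
\]
Since $\norm{L_1}\le n$ and $\norm{L_2}\le\sqrt{mn}$, we have $a\ge b\ge1$ and $\norm{F_2}\le b$. Also $w\le a$, because the last column of $F_1$ has norm at most $a$.

Draw $\Omega$ as in Algorithm~\ref{alg:two}. From $L_1$ and $\Omega L_2$, the method computes $\Omega F_1\in\R^{s\times(s+1)}$ and a unit vector $z$ in its kernel. It returns $Y_0$ such that $N=\norm{Y_0v}$ satisfies, for all $v$,
\begin{equation}\label{eq:extra}
N^2=\norm{x}^2+\norm{\Omega Fx}^2+t^2(z^{\top}x_1)^2.
\end{equation}
This amounts to appending one row to $L_s$ and needs no further query.

Apply Lemma~\ref{lem:event} with $d=1$, taking for $\mathcal S$ the range of the $s$-term truncation of $F_1$. Assume that \eqref{eq:event} holds, with $\alpha=1/(220n)$. Then $\sigma_s(\Omega F_1)\ge\alpha\sigma_s(F_1)\ge\alpha w$. If $w>0$, the kernel of $\Omega F_1$ is spanned by $z$. Splitting $x_1$ along $z$ and $z^{\perp}$ gives
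\[
w\norm{x_1}\le\alpha^{-1}\norm{\Omega F_1x_1}+w\abs{z^{\top}x_1},
\]
and this is trivially true for $w=0$. Moreover, $\norm{\Omega F_1x_1}\le\norm{\Omega Fx}+b\norm{x}\le2bN$ and $\abs{z^{\top}x_1}\le N/t$. Lemma~\ref{lem:range} applied to $F_1$ now yields
\[
\norm{F_1x_1}\le\Bigl(\frac{2b}{\alpha}+\frac{4b}{\alpha^2}+\frac{2w}{\alpha t}\Bigr)N.
\]
Therefore
\begin{equation}\label{eq:under}
\norm{Lv}\le(1+b)\norm{x}+\norm{F_1x_1}\le\frac{8}{\alpha^2}\Bigl(b+\frac wt\Bigr)N.
\end{equation}

In the other direction, $\norm{x_1}\le\norm{Lv}$ and
\[
w\norm{x_1}\le\norm{F_1x_1}\le\norm{Fx}+b\norm{x}\le2b\norm{Lv}.
\]
With \eqref{eq:event} and \eqref{eq:extra}, and reading $2b/0$ as $\infty$, we get
\begin{equation}\label{eq:over}
N\le\norm{Lv}+t\norm{x_1}\le\bigl(1+t\min\{1,2b/w\}\bigr)\norm{Lv}.
\end{equation}
Multiplying the factors in \eqref{eq:under} and \eqref{eq:over} gives
\[
\kappa_2(W)\le\frac8{\alpha^2}\Bigl(b+\frac wt+bt+2b\Bigr)\le\frac{40}{\alpha^2}\sqrt{ab}
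\le Cn^{5/2}\sqrt{\frac{m}{\tau_{s+1}\tau_{s+2}}}.
\]
This completes the proof of Theorem~\ref{thm:instance}. \qed

\subsection{Proof of Theorem~\ref{thm:plain}}
Let $F=L_2L_1^{-1}$, $j=s+1-d$ and $i=s+3-2d$. By Lemma~\ref{lem:weyl} and $\norm{L_2}_F^2\le mn$,
\[
\sigma_{j+1}(F)\le\frac{\sigma_d(L_2)}{\tau_i}\le\zeta:=\frac{\sqrt{mn/d}}{\tau_i}.
\]
At least $n-i+1\ge2d$ singular values of $L_1$ are no smaller than $\tau_i$, and $\norm{L_1}_F\le n$. Hence $\tau_i\le n/\sqrt{2d}$ and $\zeta\ge1$.

Apply Lemma~\ref{lem:event} to the range of the $j$-term truncation of $F$, and assume \eqref{eq:event}. With $x=L_1v$ we have
\[
\norm{L_sv}^2=\norm{x}^2+\norm{\Omega Fx}^2\le\norm{x}^2+\norm{Fx}^2=\norm{Lv}^2.
\]
By Lemma~\ref{lem:range},
\[
\norm{Lv}\le\norm{x}+\norm{Fx}\le\frac{2+2\zeta}{\alpha}\norm{L_sv}\le\frac{4\zeta}{\alpha}\norm{L_sv}=K\norm{L_sv}.
\]
This proves \eqref{eq:embed}. Since $\norm{Y_0v}=\norm{L_sv}$, it follows that $\kappa_2(W)\le K$. \qed

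\subsection{Proof of Theorem~\ref{thm:worst} and Corollary~\ref{cor:size}}

\subsubsection{Lower bound}
Take $L_1$ from Lemma~\ref{lem:many} with $k=s+2$. The number $\kappa_0$ in \eqref{eq:kappa0} satisfies
\[
\kappa_0\ge\frac{\theta}{10\tau_k}\ge c\sqrt{\frac{m}{k\ln n}}\Bigl(\frac{ck}{\ln^2k}\Bigr)^{n/(2k)}.
\]
Because $\ln n\le(n/k)\ln k\le(2\ln k)^{n/k}$, this is at least the left-hand side of \eqref{eq:worst}, after $c$ is decreased.

For the inputs of Section~\ref{sec:lower} we have $\norm{L_2}=\theta$. Lemma~\ref{lem:many} and \eqref{eq:theta} give $\norm{L_1}\le2\sqrt{n/\ln n}\le C\theta$ and $\sigma_n(L)\ge\tau_1\ge\tau_k/4$. Thus $\kappa_2(X)=\kappa_2(L)\le C\kappa_0$. Section~\ref{sec:lower} provides an input with $\kappa_2(W)\ge\kappa_0$ with probability at least $1/5$, which proves both assertions about the hard inputs.

\subsubsection{Upper bound}
Use Theorem~\ref{thm:plain} with $d=\lceil s/(4\ln k)\rceil$, which satisfies $1\le d\le s/2$. For $i=s+3-2d$,
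\[
\frac k2\le i\le k-1,\qquad \frac ki\le1+\frac{C}{\ln k}.
\]
Lemma~\ref{lem:few} gives
\[
\frac1{\tau_i}\le\frac{C}{\sqrt k}\,(\ee k)^{\frac{n}{2k}\left(1+\frac{C}{\ln k}\right)}\le\frac1{\sqrt k}(Ck)^{n/(2k)}.
\]
Also $n/d\le8(n/k)\ln k$, and hence $880(n/d)^{3/2}\le(C\ln^3k)^{n/(2k)}$. Substituting these two bounds into \eqref{eq:K} proves Theorem~\ref{thm:worst}. \qed

\subsubsection{The least sketch size}
The quantity $\KK(m,n,s)$ is nonincreasing in $s$. For part (i), let $s=\lfloor\lambda n\rfloor$ with fixed $\lambda>0$. If $\lambda<1$, then \eqref{eq:worst} gives
\[
\KK(m,n,s)=n^{\frac{\mu-1}{2}+\frac1{2\lambda}+o(1)}.
\]
If $\lambda>1$, then Lemma~\ref{lem:gauss} shows that Algorithm~\ref{alg:one} with a Gaussian sketch gives $\KK(m,n,s)=\mathcal O(1)$. Comparing the exponents with $A$ proves the first limit. For the second, substitute $A=(\beta-\mu-1)/2$.

For part (ii), let $x=n/(2\ln\kappa)$ and $k=\lfloor\lambda x\ln x\rfloor$ with fixed $\lambda>0$. The hypotheses give $k\to\infty$ and $k=o(n)$. By \eqref{eq:worst},
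\[
\ln\KK(m,n,k-2)=\mathcal O(\ln m)+(1+o(1))\frac{n\ln k}{2k}=\Bigl(\frac1\lambda+o(1)\Bigr)\ln\kappa.
\]
Taking $\lambda$ on either side of one proves Corollary~\ref{cor:size}. \qed

\subsection{Proof of Theorem~\ref{thm:fp}}

\subsubsection{Orthogonality}
Let $L_s$ be the exact sketch of $\hat L$. By \eqref{eq:embed}, $\norm{L_s}\le\norm{\hat L}$ and $\sigma_n(L_s)\ge\sigma_n(\hat L)/K$. Apply Lemma~\ref{lem:round} to steps 2 and 3, including the rounding of $\Omega$ in the error of the product. For some $H$ with orthonormal columns,
\[
\norm{H\hat Y_0-L_s}\le C\uu\bigl(m\sqrt n\norm{\Omega}_F+n^{5/2}\bigr)\norm{\hat L}\le C\delta\,\sigma_n(L_s).
\]
Therefore, for all $v$,
\begin{equation}\label{eq:Y0}
(1-C\delta)\norm{\hat Y_0v}\le\norm{\hat Lv}\le(1+C\delta)K\norm{\hat Y_0v}.
\end{equation}
As in \cite{Source}, write
\[
\hat L\hat U=PX+\Delta_{lu},\qquad\hat Y_1=\hat Y_0\hat U+\Delta_y,\qquad\hat W\hat Y_1=X+\Delta_x.
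\]
By Lemma~\ref{lem:round} and \eqref{eq:Y0}, both $\norm{\Delta_{lu}}$ and $\norm{\Delta_y}$ are at most $Cn^2\uu\norm{\hat L}\norm{\hat U}$. In particular, $\norm{\Delta_y}\le C\delta\,\sigma_n(\hat Y_0\hat U)$, so $\hat Y_1$ is nonsingular. We also have
\begin{equation}\label{eq:dx}
\norm{\Delta_x}_F\le Cn^2\uu\norm{\hat W}\norm{\hat Y_1},\qquad\norm{\hat Y_1}\le C\norm{\hat L}\norm{\hat U}.
\end{equation}
The three equations give
\[
P\hat W\hat Y_0\hat U=\hat L\hat U+\Delta,\qquad\Delta=P\Delta_x-P\hat W\Delta_y-\Delta_{lu}.
\]
By \eqref{eq:delta} and the preceding bounds, $\norm{\Delta v}\le\varepsilon\norm{\hat L\hat Uv}$ for all $v$, where $\varepsilon=C\delta(1+\norm{\hat W})/K$. Together with \eqref{eq:Y0}, this yields
\[
(1-\varepsilon)(1-C\delta)\le\sigma_n(\hat W)\le\norm{\hat W}\le(1+\varepsilon)(1+C\delta)K.
\]
For small $\delta$, the last inequality can be solved for $\norm{\hat W}$ and gives $\norm{\hat W}\le(1+C\delta)K$. Hence $\varepsilon\le C\delta$, and so $\sigma_n(\hat W)\ge3/4$ and $\norm{\hat W}\le3K/2$. Thus $\kappa_2(\hat W)\le2K\le\kappa_{\uu}$, and Lemma~\ref{lem:cqr2} gives the orthogonality bound.

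\subsubsection{Residual}
By \eqref{eq:dx}, $\frac34\norm{\hat Y_1}\le\norm{X}+C\delta\norm{\hat Y_1}$, so $\norm{\hat Y_1}\le2\norm{X}$. Lemma~\ref{lem:cqr2} gives $\norm{\hat Z}\le CK$. Write $\hat R=\hat Z\hat Y_1+\Delta_r$, so that $\norm{\Delta_r}_F\le CKn^2\uu\norm{X}$. In the identity
\[
\hat Q\hat R-X=(\hat Q\hat Z-\hat W)\hat Y_1+\Delta_x+\hat Q\Delta_r,
\]
each term on the right has Frobenius norm at most $CKn^{5/2}\uu\norm{X}$. This proves Theorem~\ref{thm:fp}. \qed

\section{Discussions}\label{sec:disc}
The analysis in \cite{Source} proves a bound on $\kappa_2(\hat W)$ that depends only on the distortion of the embedding. Theorem~\ref{thm:instance} with $L_1=I_n$ shows that, under \eqref{eq:setting}, no method can guarantee a condition number below $c\sqrt{m/\ln n}$. A dimension-free bound thus needs at least $n-1$ sketch rows, even when the pivot block is kept. The orthogonality proof, however, uses only \eqref{eq:crit}. Corollary~\ref{cor:size} measures how many rows this weaker requirement saves.

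The triangular test in \cite[Section~5.1.3]{Source} is built on the matrix $T\in\mathcal L_n$ with $-1$ everywhere below the diagonal. This matrix also serves as the example of an ill-conditioned $L$-factor in \cite{LiuFasi}. It has $\tau_1(T)\le2^{2-n}$, but it is easy for sketching. Indeed, $T+T^{\top}=3I_n-\mathbf 1\mathbf 1^{\top}$, so $\norm{Tv}\ge\frac32\norm{v}$ for $v\perp\mathbf 1$, and $\tau_2(T)\ge3/2$. By Theorem~\ref{thm:plain}, two sketch rows give $\kappa_2(W)\le Cn^{3/2}\sqrt m$ in exact arithmetic with probability at least $9/10$, for any admissible $L_2$. The pivot blocks that are hard for sketching, such as those of Lemma~\ref{lem:many}, spread the ill-conditioning evenly over $s+2$ directions.

The additional row in \eqref{eq:extra} cannot be omitted in Theorem~\ref{thm:instance}. Let $V'\in\R^{n\times(s+1)}$ contain the right singular vectors for $\tau_1,\dots,\tau_{s+1}$, and let $L_2$ consist of $r=\lfloor(m-n)/(s+1)\rfloor$ copies of $V'^{\top}$ and zero rows. For any $\Omega$ with $s$ rows, some nonzero $v\in\operatorname{range}(V')$ has $\Omega L_2v=0$. Comparing it with a vector in the kernel of $L_2$ shows that Algorithm~\ref{alg:two} has $\kappa_2(W)\ge\sqrt r/\tau_{s+1}$. If $L_1$ is block diagonal with $s+1$ equal blocks of the type $T$, then $\tau_{s+2}\ge3/2$ and $\tau_{s+1}\le2^{2-n/(s+1)}$. For fixed $s$, the additional row then gains a factor exponential in $n$.

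Complete pivoting does not avoid the lower bounds. For $X=L$, every Schur complement is a trailing submatrix of $L$, and its first entry has maximal modulus. With ties resolved in favor of that entry, the same factors are returned.

The results have three limitations. First, the lower bounds count sketch rows and not arithmetic operations. They do not cover methods that inspect $L_2$ in other ways, for example by forming $L_2^{\top}L_2$. Second, \eqref{eq:crit} is a sufficient condition, and we do not claim that CholeskyQR2 breaks down whenever it is violated. Third, Theorem~\ref{thm:fp} pays the factor $K$ in the condition on the LU factors and in the residual bound. We have not optimized the constants, and we report no numerical experiments.

\section{Conclusions}\label{sec:concl}
Taking LUPP before the sketch, as RCLUPPr does, makes sketches with fewer than $n$ rows usable. Under \eqref{eq:setting}, for methods that see the non-pivot rows only through the sketch, we have determined the best attainable condition number for each pivot block up to a polynomial factor in $n$. In the regimes of Corollary~\ref{cor:size}, we have determined the worst-case sketch size up to a factor $1+o(1)$, and nonadaptive Gaussian sketches attain it. The correct logarithmic factors in \eqref{eq:worst} remain open, as does the question whether the factor $K$ in the residual bound is necessary.

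\end{document}
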